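# A Short Proof That Sampled Value-Aware Losses Are Uncalibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

Voelcker et al. (2025) showed that the sampled IterVAML and MuZero losses can select wrong models and wrong value functions when the model is stochastic. We give a shorter proof that finds the minimizers directly. Up to a constant, every loss in the family is the mean squared distance from the sampled prediction to a single number. A value function minimizes this distance by being constant. In a two-state chain with one rare state, a model minimizes it by never predicting that state. The argument covers all rollout lengths, bootstrap lengths and sample sizes at once. We also determine exactly when model learning is calibrated on a finite state space, and give self-contained proofs of the variance correction and of the existence of deterministic value-equivalent models.

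## 1 Introduction

Value-aware model learning judges an environment model by the values it predicts (Farahmand et al., 2017; Grimm et al., 2020). IterVAML (Farahmand, 2018) and MuZero (Schrittwieser et al., 2020) both compare a value computed from a model rollout with a target computed from a real trajectory. Voelcker et al. (2025) place the two in one family, $(m,b)$-VAML. Their main theorem is that the sampled losses of this family are *uncalibrated* for stochastic models: a minimizer can be wrong even when a correct solution is available.

Their proof has two separate parts. For models (their Proposition 2), three lemmata compare minimum-variance distributions with a point mass, under a sufficient condition on the environment. For values (their Proposition 4), the loss is expanded into a Bellman residual and a covariance, and a fourth lemma supplies a descent direction.

**Research question:** Can both parts be obtained from one elementary observation, with no loss of generality?

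**Contributions:** We derive both parts from a one-line identity and one explicit chain (Propositions 1 and 3). The whole proof is in Appendices A.1 and A.2. It uses no variance minimization, covariance term or derivative. It holds for every $m\ge1$, $b\ge0$ and number of model samples, and it shows that *every* minimizer is wrong.

The remaining results are not needed for the main theorem. We verify the variance correction and repair its normalization (Proposition 2). We replace the earlier sufficient condition for model bias by an exact one (Proposition 4). Finally, we prove the result on deterministic models without citing a selection theorem (Proposition 5).

## 2 Background

**Reinforcement learning:** We fix a policy and suppress actions. An MDP then consists of a state space $\mathcal X$, a kernel $\mathcal P$, a reward $r$ and a discount $\gamma\in[0,1)$. The Bellman operator is $\mathcal TV=r+\gamma\mathcal PV$, and $\mathcal T^0$ is the identity. Functions are measurable, and all random variables in a loss are assumed square integrable.

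**Model-based RL:** A model is a second kernel $\hat p$ on $\mathcal X$. Given a start state $x$ and $m\ge1$, let $\mu$ be the law of the $m$-th environment state $x^{(m)}$, and let $q$ be the law of the $m$-th model state. Every law $q$ arises from some model, namely $\hat p(\cdot\mid y)=q$ for all $y$. We write $\delta_y$ for the point mass at $y$.

## 3 The sampled value-aware losses

Fix $b\ge0$, $k\ge1$ and a target function $V_{\rm tar}$. Draw $\hat x_1,\dots,\hat x_k$ from $q$, independently of each other and of the environment trajectory. The prediction and its target are

$$
S=\frac1k\sum_{i=1}^kV(\hat x_i),\qquad
Y=\sum_{n=0}^{b-1}\gamma^nr(x^{(m+n)})+\gamma^bV_{\rm tar}(x^{(m+b)}).
$$

The expected $k$-sample $(m,b)$-VAML loss is

$$
\mathcal L(q,V)=\mathbb E\,(S-Y)^2. \tag{1}
$$

The target $Y$ is held fixed during minimization. IterVAML is the case $b=0$ with $V=V_{\rm tar}$, and MuZero is the case $b\ge1$. Put

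$$
g=\mathcal T^bV_{\rm tar},\qquad c=\mathbb E\,Y=\mathbb E_\mu g .
$$

All results also hold with the exact backup $Y=g(x^{(m)})$, because the proofs use only the mean of $Y$ and its independence from the model samples.

The loss (1) stands in for two target losses:

$$
\mathcal L_{\rm model}(q)=(\mathbb E_qV-c)^2,\qquad
\mathcal L_{\rm value}(V)=\mathbb E_\mu(V-g)^2 .
$$

For $b=0$ and $V=V_{\rm tar}$, the first is the population IterVAML loss. We call its zeros *value-equivalent*. The second differs from the expected TD loss $\mathbb E(V(x^{(m)})-Y)^2$ by a term that does not involve $V$.

## 4 Analysis of the losses with stochastic models

### 4.1 Calibration

We use the notion of Voelcker et al. (2025), which adapts that of Steinwart and Christmann (2008).

**Definition 1.** A surrogate loss is *calibrated on a class* if each of its minimizers over that class is a zero of the target loss. It is *minimum-uncalibrated* if this fails for some MDP, some start state and some class containing all zeros of the target loss.

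The analysis rests on the identity (Lemma 1)

$$
\mathcal L(q,V)=\mathbb E\,(S-c)^2+\operatorname{Var}Y. \tag{2}
$$

The last term depends on neither $q$ nor $V$. Minimizing the loss therefore means concentrating $S$ near the number $c$.

### 4.2 Bias in model learning

If $V$ takes only the values $0$ and $1$, then $S$ is a multiple of $1/k$. When $c$ is small and positive, the nearest such multiple is $0$.

**Proposition 1.** *Let $m\ge1$, $b\ge0$, $k\ge1$ and $\gamma\in[0,1)$. There is an MDP on $\{0,1\}$ with the following property, where $V=V_{\rm tar}$ is its true value function. From either start state, the minimizers of $\mathcal L$ over all models are exactly those with $q=\delta_0$. None of them is value-equivalent, although the true kernel is. Hence $\mathcal L$ is minimum-uncalibrated for $\mathcal L_{\rm model}$.*

As Voelcker et al. (2025) observe, subtracting an estimate of the variance of $S$ removes this bias.

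**Proposition 2.** *For $k\ge2$,*

$$
\mathbb E\Big[(S-Y)^2-\frac1{k(k-1)}\sum_{i=1}^k\big(V(\hat x_i)-S\big)^2\Big]
=\mathcal L_{\rm model}(q)+\operatorname{Var}Y .
$$

*The corrected loss is therefore calibrated on every class that contains a value-equivalent model.*

The main text of Voelcker et al. (2025) divides the sum by $k$, whereas their proof subtracts $\operatorname{Var}_q(V)/k$ in expectation. These agree for $k=2$. For $k\ge3$ the divisor $k(k-1)$ is needed (Appendix A.3).

### 4.3 Bias in value learning

A learner that controls $V$ can make $S$ equal to $c$ by taking $V$ constant.

**Proposition 3.** *Let $m\ge1$, $b\ge0$ and $k\ge1$.*

1. *Fix any MDP, any model and any class $\mathcal V$ containing the constant function $c$. The minimizers of $\mathcal L(q,\cdot)$ over $\mathcal V$ are exactly the members that equal $c$ $q$-almost surely.*
2. *If the model is exact, so that $q=\mu$, then each minimizer has $\mathcal L_{\rm value}=\operatorname{Var}_\mu g$. In particular, if $g$ is not $\mu$-almost surely constant, then $g$ is not a minimizer and no minimizer is a zero of $\mathcal L_{\rm value}$.*
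3. *For every non-constant $V_{\rm tar}$, there is an MDP on the same state space in which $\operatorname{Var}_\mu g>0$.*

*Hence $\mathcal L$ is minimum-uncalibrated for $\mathcal L_{\rm value}$, even with an exact model.*

The class can be $\{g,c\}$, or the class of all square-integrable functions. Both contain the Bellman target $g$, as Proposition 4 of Voelcker et al. (2025) requires.

For a prescribed MDP, the hypothesis must concern $g$ and not merely $V_{\rm tar}$. In the chain of Proposition 1 with the rewards set to zero and $b\ge1$, the function $V_{\rm tar}$ is non-constant, but $g$ is constant and is the unique minimizer.

### 4.4 Discussion of the results

Proposition 1 needs only one example. The next result shows that the failure is typical on finite state spaces.

**Proposition 4.** *Fix $V$, allow all models, and let $\Delta=\inf_y|V(y)-c|$. A value-equivalent law $q$ minimizes $\mathcal L$ if and only if $|V-c|=\Delta$ holds $q$-almost surely.*

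*If $\mathcal X$ is finite and $\min V\le c\le\max V$, the loss is calibrated on the class of all models exactly in these cases:*

- *$c$ is a value of $V$;*
- *$k\ge2$ and $c$ is the midpoint of two consecutive values of $V$.*

Lemmata 1–3 of Voelcker et al. (2025) assume a state $y$ with $(V(y)-c)^2<\sigma_*^2/k$, where $\sigma_*^2$ is the least variance of $V$ under a value-equivalent law. By Proposition 4, the weaker inequality $(V(y)-c)^2<\sigma_*^2$ already excludes every value-equivalent law from the minimizers, for all $k$.

> **Insight.** The sampled loss rewards predictions that are concentrated near the mean target. A model achieves this by dropping rare outcomes. A value function achieves it by erasing the differences between outcomes.

## 5 Deterministic models

On a compact connected state space, a continuous value function attains every average of its values. A deterministic model can then move to a state with the right value, and the only issue is to choose that state measurably. The following is Proposition 5 of Voelcker et al. (2025), with continuity of the kernel relaxed to measurability.

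**Proposition 5.** *Let $\mathcal X$ be compact, connected and metrizable, and let $\mathcal P$ be a Borel kernel on it. Let $\varphi:\mathcal X\to\mathcal Z$ be a continuous bijection onto a metrizable space, and let $V:\mathcal Z\to\mathbb R$ be continuous. Then there is a Borel map $f^*:\mathcal Z\to\mathcal Z$ with*

$$
V(f^*(\varphi(x)))=\theta(x):=\int V(\varphi(y))\,\mathcal P(dy\mid x)\qquad\text{for all }x .
$$

*For every distribution of start states, $f^*$ minimizes both the population and the sampled one-step IterVAML loss.*

## 6 Related work

**VAML and MuZero:** The non-calibration theorem, the correction and the deterministic-model result are due to Voelcker et al. (2025). The value-learning bias and the deterministic-model result appear earlier in Voelcker et al. (2023). Identity (2) is the usual bias–variance decomposition, a form of which the 2025 paper uses for $b=0$. Our simplification is to apply it to value learning as well, and to read off the minimizers in both problems.

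**Bias from sampling:** The variance penalty is related to the double-sampling problem (Baird, 1995; Antos et al., 2008). On two states with $b=0$, loss (1) is the Brier score of a $k$-member ensemble. Ferro (2014) shows that this score is unfair and that an adjusted version is fair, so the binary phenomenon behind Propositions 1 and 2 is known in forecast verification. Bellemare et al. (2017, Theorem 1) use Bernoulli laws to show that a sampled Wasserstein loss can have a deterministic minimizer, and our example follows that pattern. Won et al. (2026) remove a similar variance penalty from a world-model loss with a U-statistic.

**Measurable selection:** Voelcker et al. (2025) use Proposition 7.33 of Bertsekas and Shreve (1978). We need only a Borel right inverse of $V$. Its existence is classical (Federer and Morse, 1943), and Lemma 3 proves it by a standard greedy construction.

## 7 Conclusions

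Because model and environment are sampled independently, the $(m,b)$-VAML loss depends on its target only through the mean, up to an additive constant. Both halves of the non-calibration theorem follow by asking which predictions lie closest to that mean. The results concern minimizers of expected losses, and make no claim about optimization dynamics or finite data sets.

## A Proofs

### A.1 Helper lemmata

**Lemma 1.** *$\mathcal L(q,V)=\mathbb E(S-c)^2+\operatorname{Var}Y$.*

*Proof.* Square $S-Y=(S-c)-(Y-c)$. The two brackets are independent and the second has mean zero, so the cross term has expectation zero. ∎

**Lemma 2.** *For any function $V_{\rm tar}$ and any two-point law $\nu$ on $\mathcal X$, there is an MDP with $\mathcal TV_{\rm tar}=V_{\rm tar}$ in which $\mu=\nu$ and $g=V_{\rm tar}$ for all $x$, $m\ge1$ and $b\ge0$.*

*Proof.* Take $\mathcal P(\cdot\mid y)=\nu$ for all $y$, and $r=V_{\rm tar}-\gamma\,\mathbb E_\nu V_{\rm tar}$. Then $\mu=\nu$ and $\mathcal TV_{\rm tar}=r+\gamma\,\mathbb E_\nu V_{\rm tar}=V_{\rm tar}$. ∎

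### A.2 Main results: IterVAML and MuZero

*Proof of Proposition 1.* Apply Lemma 2 on $\{0,1\}$ with $V(y)=V_{\rm tar}(y)=y$ and $\nu(1)=1/(3k)$. Then $V$ is the true value function, $c=1/(3k)$, and the true kernel is value-equivalent.

Under any model, either $S=0$ or $S\ge1/k=3c$. Thus $|S-c|\ge c$, with equality only when $S=0$. By Lemma 1, the loss is therefore smallest exactly when $S=0$ almost surely, that is, when $q=\delta_0$. The model that always predicts state $0$ has this law, and $\mathcal L_{\rm model}(\delta_0)=c^2>0$. ∎

*Proof of Proposition 3.* The constant function $c$ gives $S=c$. By Lemma 1, the minimizers are therefore the functions for which $S=c$ almost surely. Since $\mathbb ES=\mathbb E_qV$ and $\operatorname{Var}S=\operatorname{Var}_q(V)/k$, this means that $V=c$ $q$-almost surely. This proves part 1.

If $q=\mu$, such a function has $\mathcal L_{\rm value}(V)=\mathbb E_\mu(c-g)^2=\operatorname{Var}_\mu g$, which proves part 2. For part 3, apply Lemma 2 with $\nu$ uniform on two states where $V_{\rm tar}$ differs. ∎

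This completes the proof of the main theorem.

### A.3 Further results: Section 4

Splitting $\mathbb E(S-c)^2$ into squared bias and variance gives

$$
R(q):=\mathbb E(S-c)^2
=\mathcal L_{\rm model}(q)+\frac{\operatorname{Var}_qV}{k}
=\Big(1-\frac1k\Big)\mathcal L_{\rm model}(q)+\frac{\mathbb E_q(V-c)^2}{k}. \tag{3}
$$

*Proof of Proposition 2.* With $a=\mathbb E_qV$, we have

$$
\sum_i(V(\hat x_i)-S)^2=\sum_i(V(\hat x_i)-a)^2-k(S-a)^2 .
$$

The expectation of this sum is $(k-1)\operatorname{Var}_qV$. The subtracted term thus has mean $\operatorname{Var}_q(V)/k$, and the claim follows from (2) and (3). ∎

**The divisor.** With divisor $k$, the same calculation gives the expected loss

$$
\mathcal L_{\rm model}(q)-\frac{k-2}{k}\operatorname{Var}_qV+\operatorname{Var}Y .
$$

In the chain of Proposition 1, with $s=q(1)$, this is $(s-c)^2-\frac{k-2}{k}s(1-s)$ plus a constant. For $k\ge3$, its derivative is nonzero at the only value-equivalent point $s=c$. That version is therefore uncalibrated.

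*Proof of Proposition 4.* By (3), every law has $R\ge\Delta^2/k$. A value-equivalent $q$ has $R(q)=\sigma^2/k$, where $\sigma^2=\mathbb E_q(V-c)^2$. If $|V-c|=\Delta$ $q$-almost surely, then $q$ attains the bound.

Otherwise $\sigma^2>\Delta^2$, so some state $y$ has $d^2:=(V(y)-c)^2<\sigma^2$. For small $t>0$, equation (3) gives

$$
R\big((1-t)q+t\delta_y\big)=\frac{\sigma^2-t(\sigma^2-d^2)}{k}+\Big(1-\frac1k\Big)t^2d^2<R(q).
$$

This proves the first assertion.

For finite $\mathcal X$, minimizers exist by compactness. There are three cases.

- If $c$ is a value of $V$, then $\min R=0$, which forces $\mathcal L_{\rm model}=0$ at every minimizer.
- If $\Delta>0$ and both $c-\Delta$ and $c+\Delta$ are values of $V$, their equal mixture attains $R=\Delta^2/k$. For $k\ge2$, equation (3) then forces $\mathcal L_{\rm model}=0$ at every minimizer. For $k=1$, a point mass with value $c+\Delta$ is also a minimizer, and it is not value-equivalent.
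- Otherwise, no law with mean value $c$ is concentrated on $\{|V-c|=\Delta\}$, so no minimizer is value-equivalent. ∎

**Random start states.** The example of Proposition 1 is the same from every start state, so averaging over start states does not affect it.

For value learning with an exact model, let $x\sim\rho$, and write $\mu_x$ and $c(x)$ for the corresponding quantities. Following Voelcker et al. (2025), consider $V=(1-t)g$. By (2) and (3), its averaged loss is a constant plus

$$
\frac{(1-t)^2}{k}\,\mathbb E_\rho\operatorname{Var}_{\mu_x}g+t^2\,\mathbb E_\rho\,c(x)^2 .
$$

This has negative slope at $t=0$ whenever $\mathbb E_\rho\operatorname{Var}_{\mu_x}g>0$. In that case $g$ is not a minimizer over any open class of functions, which is the setting of Voelcker et al. (2023).

### A.4 Further results: Section 5

**Lemma 3.** *Let $\mathcal Z$ be compact and metrizable, and let $V:\mathcal Z\to\mathbb R$ be continuous. There is a Borel map $s:V(\mathcal Z)\to\mathcal Z$ with $V(s(t))=t$ for all $t$.*

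*Proof.* Let $B_1,B_2,\dots$ be the complements of the sets in a countable base. They are compact and generate the Borel $\sigma$-algebra. For $t\in V(\mathcal Z)$, start from $K_0(t)=\mathcal Z$. Say that $t$ *accepts* $n$ if $t\in V(K_{n-1}(t)\cap B_n)$. Set $K_n(t)=K_{n-1}(t)\cap B_n$ in that case, and $K_n(t)=K_{n-1}(t)$ otherwise.

The compact sets $K_n(t)\cap V^{-1}(t)$ are nonempty and nested. Choose $s(t)$ in their intersection. If $t$ accepts $n$, then $s(t)\in B_n$. Conversely, if $s(t)\in B_n$, then $s(t)$ witnesses that $t$ accepts $n$. So $A_n=s^{-1}(B_n)$ is the set of those $t$ that accept $n$.

The sets $A_1,\dots,A_{n-1}$ divide $V(\mathcal Z)$ into finitely many cells. On each cell, $K_{n-1}(t)$ is one fixed compact set $K$, and $A_n$ agrees with the compact set $V(K\cap B_n)$. By induction every $A_n$ is Borel, and hence so is $s$. ∎

*Proof of Proposition 5.* The map $\varphi$ is a continuous bijection from a compact space to a Hausdorff space, so it is a homeomorphism. Hence $\mathcal Z$ is compact and connected, and $V(\mathcal Z)$ is a compact interval. The Borel function $\theta$ averages values of $V$, so it takes values in this interval. With $s$ from Lemma 3, the map

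$$
f^*=s\circ\theta\circ\varphi^{-1}
$$

is Borel and satisfies $V(f^*(\varphi(x)))=\theta(x)$.

Its population loss is therefore zero at every $x$. For the sampled loss, take $Y=V(\varphi(x^{(1)}))$, whose mean is $c=\theta(x)$. The model $f^*$ gives $S=c$, so by Lemma 1 it minimizes the sampled loss at every $x$. Integrating over start states finishes the proof. ∎
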